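# On affine Voronoi diagrams and Bregman flattenings of location-scale manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location-scale families whose Voronoi diagrams become affine after a continuous change of coordinates. We first prove a converse to the theory of Bregman Voronoi diagrams: a proper dissimilarity with straight bisectors has the same Voronoi diagrams as a Bregman divergence. We then show, under mild regularity and tail conditions, that the normal and Cauchy families are the only location-scale families with affine Kullback-Leibler Voronoi diagrams. For the chi square divergence only the Cauchy family remains. On the real line we classify the families for every $\alpha$-divergence. The list consists of the Cauchy family, the $q$-Gaussian family with $q=\max(\alpha,1-\alpha)\in[1,3)$, and a two-parameter class of exceptional families which occurs for the Hellinger divergence alone. For $\alpha\notin(0,1)$ we obtain the classification in every dimension.

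## 1 Introduction

Let $\mathbb X$ be a connected manifold of dimension $N\ge2$. A *dissimilarity* is a continuous function $D(\cdot:\cdot)\ge0$ on $\mathbb X\times\mathbb X$ which vanishes exactly on the diagonal. Given sites $a_1,\dots,a_n$, the *Voronoi cell* of $a_i$ is the set of points $x$ with $D(a_i:x)\le D(a_j:x)$ for all $j$. The cells are separated by pieces of the *bisectors*
$$\mathrm{Bi}_D(a:b):=\{x\in\mathbb X\ :\ D(a:x)=D(b:x)\},\qquad a\ne b.$$
We say that $D$ has *affine Voronoi diagrams* when a single continuous injective map $h:\mathbb X\to\mathbb R^N$ sends every bisector into a hyperplane.

The standard example is $D(a:x)=B_F(x:a)$, where
$$B_F(x:a):=F(x)-F(a)-(x-a)^\top\nabla F(a)$$
is the *Bregman divergence* of a strictly convex function $F$. Its Voronoi diagrams are clipped power diagrams, computable in $O(n\log n)$ time in the plane [4]. This covers the Kullback-Leibler (KL) divergence on exponential families, including the normal family [4, 17].

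The Cauchy family is not an exponential family. Nielsen [12] found that its KL and chi square Voronoi diagrams are nevertheless affine. They are hyperbolic Voronoi diagrams, and they coincide with those of a Bregman divergence obtained by conformal flattening. Nielsen and Okamura [13] extended this coincidence to the $f$-divergences. Conformal flattening had been used earlier by Ohara, Matsuzoe and Amari [16] to straighten the $\alpha$-Voronoi diagrams of the probability simplex.

These works give sufficient conditions. In this paper we ask the converse question: *which location-scale families have affine Voronoi diagrams?*

Two classical characterizations are related. Ferguson [7] determined the location and scale families which are exponential families, and Knight [9] characterized the Cauchy family by its closure under Möbius maps. Both start from structure on the sample space. Our hypothesis concerns only the shape of the bisectors in the parameter space, and we are not aware of an earlier classification under it.

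Our contributions are arranged as follows. Section 2 proves that affine Voronoi diagrams of proper dissimilarities are Bregman Voronoi diagrams (Theorem 1). Section 3 describes three classes of location-scale families with affine $\alpha$-Voronoi diagrams (Proposition 2), and derives a normal form for the divergence of any such family (Proposition 3). Section 4 proves that there are no other families (Theorem 2). We conclude in Section 5. Appendix A computes the Hellinger divergence of the exceptional families.

## 2 Affine Voronoi diagrams are Bregman Voronoi diagrams

A dissimilarity is *proper* when all the sets $\{a:D(a:x)\le r\}$ are compact. In this section $D$ is proper and has affine Voronoi diagrams. By invariance of domain, $h$ is a homeomorphism onto an open set $\Omega\subset\mathbb R^N$, which we identify with $\mathbb X$.

Busemann [5] studied flat bisectors for geodesic metrics. Aurenhammer [3] related finite cell complexes of $\mathbb R^N$ to convex polyhedra, and arguments on three and four alternatives like those of §2.2 appear in Gilboa and Schmeidler [8]. The difficulty here is that three sites need not have a Voronoi vertex in $\Omega$, as already happens in hyperbolic geometry.

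### 2.1 Straight bisectors

**Lemma 1.**

(a) *The domain $\Omega$ is convex. For $a\neq b$ there is a unique affine function $\ell_{ab}$ with unit gradient and with the same sign as $D(a:\cdot)-D(b:\cdot)$ on $\Omega$. It depends continuously on $(a,b)$.*

(b) *The function $D(\cdot:x)$ increases strictly from $0$ to $\infty$ along each ray of $\Omega$ issued from $x$. The spheres $\{a:D(a:x)=r\}$, $r>0$, are connected and have empty interior.*

(c) *For each $a$, each unit vector $\mathbf n$ and each small $\varepsilon>0$, there is $b$ with $\|b-a\|=\varepsilon$ and $\nabla\ell_{ab}=\mathbf n$.*

(d) *For distinct $a,b,c$, the functions $\ell_{ab}$ and $\ell_{ac}$ are linearly independent.*

*Proof.* Let $V\subset\Omega$ be an open convex set containing $a$ and $b$, and let $H$ be a hyperplane containing their bisector. The function $D(a:\cdot)-D(b:\cdot)$ is negative at $a$, positive at $b$, and has no zero off $H$. It therefore has opposite signs on the two components of $V\setminus H$, and it vanishes on $V\cap H$.

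Apply this to a convex neighborhood of a segment $[x,b]\subset\Omega$ and to a point $a\in[x,b)$. Then $x$ is on the same side of $H$ as $a$, so $D(a:x)<D(b:x)$.

Fix $x$. The set of $b$ with $[x,b]\subset\Omega$ is open. It is also closed in $\Omega$: if such points $b_k$ converge in $\Omega$, the segments $[x,b_k]$ stay in one compact sublevel set of $D(\cdot:x)$. Hence $\Omega$ is convex, and taking $V=\Omega$ defines $\ell_{ab}$.

Since $\ell_{ab}$ vanishes somewhere on $[a,b]$, its coefficients are locally bounded in $(a,b)$. When $(a_k,b_k)\to(a,b)$, any limit of $\ell_{a_kb_k}$ is $\ge0$ on $\Omega\cap\{\ell_{ab}>0\}$ and $\le0$ on $\Omega\cap\{\ell_{ab}<0\}$, so it equals $\ell_{ab}$. This proves (a).

Monotonicity along rays was just shown, and properness gives the limit $\infty$. Radial projection is then a continuous bijection from each compact sphere onto $S^{N-1}$. This proves (b).

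On $\|b-a\|=\varepsilon$, the map $b\mapsto\nabla\ell_{ab}$ has positive inner product with $b-a$. It thus has degree one and is onto $S^{N-1}$. This proves (c).

If $\ell_{ab}$ and $\ell_{ac}$ had the same zero hyperplane, so would $\ell_{bc}$. One hyperplane would then strictly separate each pair among three points, which is impossible. This proves (d). ∎

### 2.2 Lifting the sites to affine functions

A *lift* of a set $T\subset\Omega$ assigns to each $a\in T$ an affine function $L_a$, so that $L_a-L_b$ is a positive multiple of $\ell_{ab}$ whenever $a\ne b$.

By Lemma 1(d), $L_c$ is the unique common point of the lines $L_a+\mathbb R\ell_{ac}$ and $L_b+\mathbb R\ell_{bc}$. Hence a lift is continuous, and it is unique up to
$$L_a\mapsto tL_a+\ell,\qquad t>0,\quad \ell\text{ affine}.\tag{1}$$
In particular, let $u\ne v$ be in $T$. If every subset $\{u,v,a,b\}$ of $T$ has a lift, then so does $T$: normalize all these lifts by $L_u=\ell_{uv}$ and $L_v=0$.

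Call three distinct sites *cospherical* when their bisectors have a common point in $\Omega$. Two of the bisectors then cross transversally, so this is an open condition.

**Lemma 2.** *A set of three or four sites, all of whose triples are cospherical, has a lift.*

*Proof.* Let $a,b,c$ be cospherical. The function $\ell_{bc}$ vanishes on a nonempty open part of $\{\ell_{ab}=\ell_{ca}=0\}$. So there is a relation
$$t_1\ell_{ab}+t_2\ell_{bc}+t_3\ell_{ca}=0,$$
unique up to a factor, with all $t_i\neq0$ by Lemma 1(d). On $\mathrm{Bi}_D(a:b)$ the functions $\ell_{bc}$ and $\ell_{ca}$ have opposite signs, so $t_2t_3>0$. By symmetry all $t_i$ have the same sign, and the relation gives a lift.

For four sites $a,b,c,e$, lift $\{a,b,c\}$ and $\{a,b,e\}$ with $L_a=\ell_{ab}$ and $L_b=0$. Both $L_c-L_e$ and $\ell_{ce}$ belong to the two planes
$$\Pi_a:=\mathrm{span}(\ell_{ac},\ell_{ae}),\qquad\Pi_b:=\mathrm{span}(\ell_{bc},\ell_{be}).$$
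Let $x$ be the center of a sphere through $a,b,c$, and suppose first that $e$ is not on this sphere. The elements of $\Pi_a$ vanishing at $x$ are the multiples of $\ell_{ac}$, and those of $\Pi_b$ are the multiples of $\ell_{bc}$. Hence $\Pi_a\ne\Pi_b$, and $L_c-L_e$ is a multiple of $\ell_{ce}$. If $e$ is on the sphere, we move it slightly off by Lemma 1(b) and pass to the limit. The multiple is positive by the sign rule for the triple $a,c,e$. ∎

**Lemma 3.** *Every $z\in\Omega$ has a neighborhood with a lift.*

*Proof.* Otherwise there are four-point sets $T_k\to z$ without a lift. Along a subsequence, the six bisectors of $T_k$ converge to hyperplanes $H_1,\dots,H_6$ through $z$.

Choose two non-parallel unit vectors which are normal to none of the $H_i$. By Lemma 1(c), they are the gradients of $\ell_{zu}$ and $\ell_{zv}$ for some $u,v$ at distance $\varepsilon$ from $z$. The two corresponding bisectors pass within $\varepsilon$ of $z$. For small $\varepsilon$, they therefore cross each other and every $H_i$ transversally inside $\Omega$.

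For large $k$, all triples $\{u,v,a\}$, $\{u,a,b\}$, $\{v,a,b\}$ with $a\neq b$ in $T_k$ are then cospherical. By Lemma 2, every $\{u,v,a,b\}$ has a lift. So $T_k\cup\{u,v\}$ has a lift, a contradiction. ∎

**Theorem 1.** *A proper dissimilarity $D$ in dimension $N\ge2$ has affine Voronoi diagrams in a chart $\Omega$ if and only if $\Omega$ is convex and there is a strictly convex $F\in C^1(\Omega)$ such that*
$$B_F(x:a)=\Psi_x\big(D(a:x)\big),$$
*where each $\Psi_x$ is continuous and strictly increasing. In that case $D$ and $B_F$ have the same Voronoi diagrams.*

*Proof.* Sufficiency is clear. For necessity, Lemma 3 and the uniqueness (1) show that the germs of lifts form a covering space of $\Omega$. Since $\Omega$ is convex, there is a map $a\mapsto L_a$ on $\Omega$ which is a lift near each point.

Fix $x$. The function $a\mapsto L_a(x)$ is locally constant on each sphere centered at $x$, and locally strictly increasing along each ray from $x$. By Lemma 1(b), it is a continuous strictly increasing function of $D(a:x)$. Thus $L$ is a lift of all of $\Omega$.

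Put $F(x):=-L_x(x)=\max_a(-L_a(x))$. This function is convex, and $a\mapsto-\nabla L_a$ is a continuous choice of subgradients. Hence $F$ is $C^1$ and
$$B_F(x:a)=L_a(x)-L_x(x).$$
This is positive for $a\ne x$, so $F$ is strictly convex. ∎

### 2.3 Symmetries

We use the local form of the fundamental theorem of projective geometry [2, 18]. Let $\Omega\subset\mathbb R^N$ be open and convex, with $N\geq 2$. An injective map $\Omega\to\mathbb R^N$ sending segments onto segments is the quotient of an affine map by an affine function $j$ which is positive on $\Omega$.

**Proposition 1.** *Let $W$ be spanned by the constants and the functions $a\mapsto B_F(x:a)$, $x\in\Omega$. Then $\dim W\le N+2$. Moreover $W$ is invariant under every bijection $g$ of $\Omega$ such that $D(ga:gx)=D(a:x)$.*

*Proof.* The bound holds because $L_a(x)$ is affine in $x$.

We have $z\notin[x,y]$ if and only if some $\ell_{ab}$ is positive at $z$ and negative at $x$ and $y$. Indeed, by Lemma 1(c), every hyperplane meeting $\Omega$ is a limit of bisectors. This criterion involves only $D$, so $g$ maps segments onto segments.

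Let $j$ be the denominator of $g$. The functions $x\mapsto j(x)L_{ga}(gx)$ are affine and form a lift of $\Omega$. By (1) they equal $tL_a+\ell$. Hence $a\mapsto L_{ga}(gx)$ belongs to $W$ for every $x$. ∎

## 3 The $\alpha$-divergences on location-scale manifolds

### 3.1 Admissible families

A probability density $p$ on $\mathbb R^d$ generates the location-scale family
$$p_{l,s}(x):=s^{-d}p\Big(\frac{x-l}s\Big),\qquad\lambda=(l,s)\in\mathbb H:=\mathbb R^d\times(0,\infty).$$
Let $C_\alpha[p_1:p_2]:=\int p_1^\alpha p_2^{1-\alpha}$ be the Chernoff coefficient. The $\alpha$-divergence $I_\alpha=(1-C_\alpha)/(\alpha(1-\alpha))$ has the same Voronoi diagrams as
$$D_\alpha:=\frac{\log C_\alpha}{\alpha(\alpha-1)}.$$
We let $D_1$ be the KL divergence and $D_0$ its reverse. The reverse of $D_\alpha$ is always $D_{1-\alpha}$. The chi square divergences correspond to $\alpha=2,-1$, and the Hellinger divergence to $\alpha=\frac12$.

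These divergences are invariant under the group of maps $(l,s)\mapsto(l_0+s_0l,s_0s)$ [12, 14]. We identify this group with $\mathbb H$, with identity $o=(0,1)$.

We call $p$ *$\alpha$-admissible* when $D_\alpha$ is finite on all pairs of the family and the following conditions hold.

- If $\alpha\notin(0,1)$, then $p$ is continuous, positive, and has *no deep valleys*: for each bounded set $S$ there is $K$ such that $p(y)\le Kp(z)$ whenever $x\in S$, $y\in\mathbb R^d$ and $z\in[x,y]$.
- If $\alpha\in\{0,1\}$, then also $\int p|\log p|<\infty$.

For $0<\alpha<1$, every almost everywhere positive density is admissible. A positive continuous density has no deep valleys if it is log-concave, or radially decreasing, or univariate and monotone near $\pm\infty$. Admissibility is preserved by affine changes of the sample space and by $\alpha\mapsto1-\alpha$.

For $\alpha>0$, put $P:=p^\alpha$ and $Q:=p^{1-\alpha}$, except that $Q:=-\log p$ when $\alpha=1$. Define
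$$u(l,s):=\int P(y)\,Q(l+sy)\,\mathrm dy$$
and
$$U(l,s):=\begin{cases}C_\alpha[p_{l,s}:p]=s^{d(1-\alpha)}u(l,s),&\alpha\ne1,\\ D_1[p_{l,s}:p]=u(l,s)-d\log s-u(0,1),&\alpha=1.\end{cases}\tag{2}$$

**Lemma 4.** *If $p$ is $\alpha$-admissible, then $D_\alpha$ is a proper dissimilarity on $\mathbb H$. If $\alpha\ge1$, then $u$ is continuous on $\mathbb R^d\times[0,\infty)$ and $u(l,0)=Q(l)\int P$.*

*Proof.* Let $0<\alpha<1$. Approximate $P$ in $L^{1/\alpha}$ and $Q$ in $L^{1/(1-\alpha)}$ by continuous functions with compact support. By Hölder's inequality, $U$ is a uniform limit of continuous functions vanishing at infinity on $\mathbb H$. This gives continuity and properness.

Let $\alpha\ge1$. The valley condition with $z=x$ shows that $p$ is bounded, so $\int P<\infty$. For $\|l\|\le R$ and $0\le s\le R$, the point $l+sy$ lies on a segment $[x,2Ry]$ with $\|x\|\le2R$. Therefore
$$|Q(l+sy)|\le c_R\big(1+|Q(2Ry)|\big).$$
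By admissibility the right side is integrable against $P$, so dominated convergence applies. Properness follows from Jensen's inequalities $\alpha D_\alpha\ge D_1\ge-2\log C_{1/2}$.

The case $\alpha\le0$ follows by reversal. Finally, $\{\lambda:p_\lambda=p\}$ is a compact subgroup of $\mathbb H$, hence trivial. ∎

### 3.2 Three classes of families with affine Voronoi diagrams

Consider the following standard densities, written up to normalization.

**(C)** The *Cauchy density* $(1+\|x\|^2)^{-d}$. For $d\ge2$ this is the conformal Cauchy density, which differs from the Student density with one degree of freedom.

**(G$_q$)** The *$q$-Gaussian density* $(1+\|x\|^2)^{-1/(q-1)}$ for $1<q<1+\frac2d$, and the normal density for $q=1$.

**(H)** For $d=1$, the densities
$$\frac{\big(t\,e^{\nu\operatorname{arcsinh}x}+(1-t)\,e^{-\nu\operatorname{arcsinh}x}\big)^2}{1+x^2},\qquad0<\nu<\tfrac12,\quad0\le t\le1.$$

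**Proposition 2.** *The divergence $D_\alpha$ has affine Voronoi diagrams on (C) for every $\alpha$, on (G$_q$) for $\alpha\in\{q,1-q\}$, and on (H) for $\alpha=\frac12$.*

The first two cases are essentially known. See [12, 13] for (C) with $d=1$, which rests on the Möbius covariance studied by McCullagh [10], and see [1, 12] for the flattening of $q$-Gaussians.

*Proof.* The hyperbolic distance on $\mathbb H$ is $\operatorname{arccosh}(1+\delta)$, where
$$\delta(\lambda,\lambda'):=\frac{\|l-l'\|^2+(s-s')^2}{2ss'}.$$
Its bisectors are affine in the chart $(l,\|l\|^2+s^2)$.

The family (C) is the Poisson kernel of $\mathbb H$. It is covariant under hyperbolic isometries, so $I_\alpha$ is a function of $\delta$. Write $I_\alpha[p:p_\lambda]=\int p\,f(p_\lambda/p)$ with $f''>0$. Since $p_\lambda(x)$ is hyperbolic harmonic in $\lambda$, this function of $\lambda$ has Laplacian $\int f''(p_\lambda/p)|\nabla p_\lambda|^2/p>0$. By the maximum principle it is strictly increasing in $\delta$.

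For (H), Appendix A shows that $C_{1/2}$ is a strictly decreasing function of $\delta$.

The normal family is an exponential family, so both of its KL diagrams are affine [4]. For $q>1$ the function $p^{1-q}$ is quadratic, and there are constants $c,v>0$ with
$$C_q[p_\lambda:p_{\lambda'}]=c\Big(\frac s{s'}\Big)^{d(1-q)}\,\frac{s'^2+\|l-l'\|^2+vs^2}{s'^2}.$$
The bisectors in the variable $\lambda'$ are affine in $(l',\|l'\|^2+s'^2)$. Those in the variable $\lambda$ are affine in $(l,\|l\|^2+vs^2)$. ∎

### 3.3 A normal form for the divergence

A *normal form* of type $(a,\eta,\zeta)$ is a function
$$M(l,s)=s^a\|l\|^2+\int_1^st^{a-1}J(t)\,\mathrm dt,\qquad J(s):=\kappa(s^\zeta-s^\eta),\quad\kappa>0,\tag{3}$$
whose exponents satisfy
$$-2\le a\le0,\qquad\eta\le0,\qquad\zeta\ge2,\qquad a\eta=0,\qquad(a+2)(\zeta-2)=0.$$
The group inversion $(l,s)\mapsto(-l/s,1/s)$ turns it into a normal form of type $(-2-a,\,2-\zeta,\,2-\eta)$. This corresponds to reversing the divergence.

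**Proposition 3.** *Let $p$ be $\alpha$-admissible, and let $D_\alpha$ have affine Voronoi diagrams. After an affine change of the sample space, $D_\alpha[p_{l,s}:p]$ is a continuous strictly increasing function of a normal form.*

*Proof.* Theorem 1 and Proposition 1 give a left-invariant space $W$ of continuous functions on $\mathbb H$, with $\dim W\le d+3$. It contains $1$ and the function $M:=B_F(o:\cdot)$. This function is continuous and strictly increasing in $D_\alpha[p_{l,s}:p]$, and it vanishes only at $o$.

Finite-dimensional continuous representations of Lie groups are smooth. So $W$ consists of smooth functions, and it is stable under
$$\partial_i:=\partial/\partial l_i\qquad\text{and}\qquad E:=l^\top\nabla_l+s\partial_s.$$

*Step 1: a basis of $W$.* The map $w\mapsto(w(o),\mathrm dw(o))\in\mathbb R^{d+2}$ is onto. Otherwise the tangent vector of some nontrivial one-parameter subgroup $g_t$ would annihilate every $\mathrm dw(o)$. Applying this to $w=M(g_t\,\cdot)$ would give $M(g_t)\equiv0$. Hence $\dim W=d+3$, and the kernel of the map is $\mathbb RM$.

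Let $X$ be a linear combination of the $\partial_i$ and $E$ such that $X(o)$ is in the kernel of the Hessian of $M$ at $o$. Then $XM\in\mathbb RM$. So $M$ vanishes along the flow line of $X$ through $o$, which forces $X=0$. Thus the Hessian is positive definite, and
$$1,\ M,\ \partial_1M,\dots,\partial_dM,\ EM$$
is a basis of $W$.

*Step 2: $M$ is quadratic in $l$.* Let $\mathcal A_k\subset\mathrm{End}(W)$ be spanned by the products of $k$ operators $\partial_i$. The commutator with $E$ acts on $\mathcal A_k$ as multiplication by $-k$. So the sum $\mathcal A=\bigoplus_k\mathcal A_k$ is direct and finite. In particular $M$ is a polynomial in $l$.

Suppose that $\mathcal AM=W$. Since $\mathcal A$ is commutative, $T\mapsto TM$ is injective, and $\dim\mathcal A=d+3$. As $\dim\mathcal A_0+\dim\mathcal A_1=d+1$, we get $\mathcal A_4=0$. A nonnegative polynomial of degree at most three has degree at most two.

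Suppose instead that $\dim\mathcal AM\le d+2$. Put $M_1:=M(\cdot,1)$, and choose linear coordinates in which its Hessian at $0$ is the identity. The restriction of $\mathcal AM$ to $s=1$ contains the $d+2$ independent polynomials $1,M_1,\partial_kM_1$. So they form a basis, and restriction is injective. Comparing degrees and derivatives at $0$ gives
$$\partial_i\partial_jM_1=\delta_{ij}+\sum_kT_{ijk}\,\partial_kM_1,\qquad T_{ijk}=\partial_i\partial_j\partial_kM_1(0).$$
The matrix $(T_{ijk})_{j,k}$ represents $\partial_i$ on $\mathrm{span}(1,\partial_kM_1)$ modulo constants. It is nilpotent and symmetric, hence zero. The third $l$-derivatives of $M$ thus vanish on $s=1$, and therefore everywhere.

*Step 3: the dependence on $s$.* Let $l^\top\Sigma(s)l$ be the quadratic part of $M$. Let $W_k\subset W$ consist of the elements of degree at most $k$ in $l$. The entries of $\Sigma$ lie in $W_0$. We have $\dim W_1/W_0\ge d$ and $\dim W/W_1\ge1$.

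If $W_0$ contained only constants, then $\Sigma$ would be constant and $(E-2)M\in W_1$. Also $\nabla_l$ would embed $W_1/W_0$ in $\mathbb R^d$. This would give $\dim W\le d+2$. Hence $W_0$, $W_1/W_0$ and $W/W_1$ have dimensions $2$, $d$ and $1$.

It follows that $(E-a-2)M\in W_1$ for some real $a$, that is, $\Sigma(s)=s^a\Sigma(1)$. In suitable linear coordinates,
$$M=s^a\|l-m(s)\|^2+k(s),\qquad m(1)=0,\quad k(1)=k'(1)=0,\quad k''(1)>0.$$
We compute
$$(E-a-2)M=-2s^a(l-m)^\top(sm'-m)+v(s),\qquad v:=sk'-(a+2)k.$$
The space $W_1$ is spanned by $W_0$ and the coordinates of $s^a(l-m)$. So $sm'-m$ is a constant vector $m_1$, whence $m=(s-1)m_1$, and $v\in W_0$.

Since $v(1)=0$ and $v'(1)=k''(1)>0$, we have $W_0=\mathrm{span}(1,v)$. Stability under $s\partial_s$ gives $v'=k''(1)s^{a+\eta-1}$ for some real $\eta$. Since $s^a\in W_0$, we get $a\eta=0$. From $v'=s^{a+2}(s^{-a-1}k')'$ we obtain
$$k'(s)=k''(1)\,s^{a+1}\int_1^st^{\eta-3}\,\mathrm dt.$$

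The function $M$ is unbounded and increases with a proper function. So $k(s)\to\infty$ as $s\to0$ and as $s\to\infty$. If $\eta>0$, then $a=0$ and $k'$ is integrable near $0$, which is impossible. Thus $\eta\le0$ and $k'=\kappa s^{a-1}(s^2-s^\eta)$ with $\kappa>0$. If $a\ne0$, then $\eta=0$, and the two limits force $-2\le a\le0$.

Finally, replacing $p(x)$ by $|\det T|\,p(Tx+c)$ replaces $M(l,s)$ by $M(Tl-(s-1)c,s)$. This realizes our linear coordinates and removes $m_1$. We obtain (3) with $\zeta=2$. ∎

## 4 The location-scale families with affine Voronoi diagrams

**Theorem 2.** *Let $p$ be an $\alpha$-admissible density on $\mathbb R^d$, where either $d=1$ and $\alpha\in\mathbb R$, or $d\geq2$ and $\alpha\notin(0,1)$. The $\alpha$-divergence has affine Voronoi diagrams on the location-scale family of $p$ if and only if, after an affine change of the sample space, one of the following holds almost everywhere:*

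1. *$p$ is the Cauchy density (C);*
2. *$p$ is the density (G$_q$), with $q=\max(\alpha,1-\alpha)\in[1,1+\frac2d)$;*
3. *$d=1$, $\alpha=\frac12$, and $p$ is one of the densities (H).*

Sufficiency is Proposition 2. For necessity we use only the conclusion of Proposition 3. Both that conclusion and the list are preserved by $\alpha\mapsto1-\alpha$, so we may take $\alpha>0$. Then $U=\varphi(M)$ with $\varphi$ continuous. Writing $r=\|l\|^2$, we deduce from (3) the transport equation
$$s\,\partial_sU=\big(ar+J(s)\big)\,\partial_rU.\tag{4}$$
It holds in the sense of distributions, as one sees by approximating $\varphi$ with smooth functions.

### 4.1 The Kullback-Leibler divergence and the orders $\alpha>1$

Let $\alpha\ge1$, with $d$ arbitrary.

*The limit of small scales.* The function $u$ depends on $l$ only through $r$. By Lemma 4, so does $u_0:=u(\cdot,0)=Q\int P$. Thus $p$ is a function of $r$. By (2) and (4),
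$$\big(ar+J(s)\big)\,\partial_ru=s\,\partial_su+\begin{cases}d(1-\alpha)u,&\alpha>1,\\-d,&\alpha=1.\end{cases}$$
The function $u(r,\varepsilon s)$ satisfies the same equation with $J(\varepsilon s)$ in place of $J(s)$. It converges locally uniformly to $u_0(r)$ as $\varepsilon\to0$.

If $\eta<0$, multiply the equation by $\varepsilon^{-\eta}$ and let $\varepsilon\to0$. We get $u_0'=0$, which is impossible because $p$ is not constant. So $\eta=0$ and $J(\varepsilon s)\to-\kappa$. For both $\alpha>1$ and $\alpha=1$, the limit equation reads
$$\frac{\mathrm d}{\mathrm dr}\log p=\frac d{ar-\kappa}.$$

If $a=0$, then $p$ is normal. In that case $\alpha=1$, since for $\alpha>1$ the coefficient $C_\alpha[p_{0,s}:p]$ is infinite for large $s$.

If $a<0$, then $p\propto(\kappa-ar)^{d/a}$. Integrability gives $a>-2$, and so $\zeta=2$. For $a=-1$ this is the density (C).

*The remaining exponents.* Let $a\in(-2,0)$ with $a\ne-1$. Rescale the sample space so that $\kappa=-a$, and add a constant to $M$. Then
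$$p\propto(1+r)^{d/a},\qquad M=s^a(1+r+cs^2),\qquad c=-\frac a{a+2}.$$
Define $\sigma$ by $\frac d2+\sigma=-d\alpha/a$. Up to a constant factor,
$$u(l,s)=\int\frac{s^{2\sigma}}{(s^2+\|x-l\|^2)^{d/2+\sigma}}\,Q(x)\,\mathrm dx.$$
This is the kernel of the Caffarelli-Silvestre extension [6]. With $\vartheta:=s\partial_s$, it is annihilated by $s^2\Delta_l+\vartheta^2-2\sigma\vartheta$. Its derivatives are bounded by multiples of $P(x)$, locally uniformly in $(l,s)$, so we may differentiate under the integral. Thus $U$ is smooth, $\varphi$ is smooth on $(\min M,\infty)$, and there are constants $c_i$ with
$$s^2\Delta_lU+\vartheta^2U+c_1\vartheta U+c_2U+c_3=0.$$
Substituting $U=\varphi(M)$ gives
$$\varphi''\cdot\big(s^2\|\nabla_lM\|^2+(\vartheta M)^2\big)+\varphi'\cdot\big(s^2\Delta_lM+\vartheta^2M+c_1\vartheta M\big)+c_2\varphi+c_3=0,\tag{5}$$
where
$$s^2\|\nabla_lM\|^2=4s^{a+2}M-4s^{2a+2}-4cs^{2a+4},\qquad s^2\Delta_lM=2d\,s^{a+2},$$
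$$\vartheta M=aM+2cs^{a+2},\qquad\vartheta^2M=a^2M+4c(a+1)s^{a+2}.$$

On a level set of $M$ above its minimum, $s$ ranges over an interval. There (5) is a linear relation between $1$, $s^{a+2}$, $s^{2a+4}$ and $s^{2a+2}$. The last exponent differs from the other three because $a\notin\{0,-1\}$. Its coefficient is $-4\varphi''(M)$, so $\varphi''=0$.

Hence $u$ is affine in $r$ for every $s$, and by Lemma 4 so is $Q$. This excludes $\alpha=1$, where $Q$ is logarithmic. For $\alpha>1$ it gives $a=d(1-\alpha)>-2$. Thus $p$ is the density (G$_\alpha$).

### 4.2 The orders $0<\alpha<1$ on the real line

Let $d=1$ and $\beta:=1-\alpha$. Now $P$ and $Q$ may both fail to be integrable, so we use the Fourier transform in place of the limit $s\to0$. Exchanging $\alpha$ and $\beta$ if necessary, we assume $a\ge-1$. Then $\zeta=2$.

*Fourier transform.* In the variable $l$, the transport equation on $\mathbb H$ is
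$$l\,(2s\partial_s-al\partial_l)U=J(s)\,\partial_lU.$$
Since $U$ is bounded, we may take the Fourier transform in $l$. After multiplying by the frequency $\xi$, we get
$$\xi\partial_\xi\,\big(2s\partial_s+a+a\,\xi\partial_\xi\big)\hat U=J(s)\,\xi^2\hat U.\tag{6}$$

On the quadrant $\xi,s>0$, use the coordinates $\omega=s\xi$ and $\xi$. Then
$$\hat U=s^\beta A(\omega)B(\xi),\qquad A(\omega):=\hat P(-\omega),\quad B(\xi):=\hat Q(\xi),$$
where $AB$ is a tensor product of distributions. This identity is clear for Schwartz functions $P,Q$. It extends by continuity to $P\in L^{1/\alpha}$ and $Q\in L^{1/\beta}$.

Neither $A$ nor $B$ vanishes on all of $(0,\infty)$. Otherwise the real function $P$ or $Q$ would have its spectrum at the origin and would be a polynomial.

Write $\theta_\omega=\omega\partial_\omega$ and $\theta_\xi=\xi\partial_\xi$ in the new coordinates, and put $\mu:=2\beta+a$. Equation (6) becomes
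$$(\theta_\omega+\theta_\xi)\big((2+a)\theta_\omega+a\theta_\xi+\mu\big)AB=\kappa\big(\omega^2-\omega^\eta\xi^{2-\eta}\big)AB.\tag{7}$$

*Separation of variables.* Pair (7) with a test function of $\xi$ on which $B$ takes the value $1$. We obtain a linear differential equation for $A$ with analytic coefficients and leading term $(2+a)\omega^2A''$. So $A$ is analytic on $(0,\infty)$.

On an interval where $A\ne0$, put $w:=\theta_\omega A/A$ and
$$g:=2(1+a)w+\mu,\qquad f:=(2+a)(\theta_\omega w+w^2)+\mu w-\kappa\omega^2.$$
Dividing (7) by $\omega^\eta A$ and using $a\eta=0$, we find
$$\omega^{-\eta}g(\omega)\,\theta_\xi B+\omega^{-\eta}f(\omega)\,B=-a\,\theta_\xi^2B-\kappa\,\xi^{2-\eta}B.\tag{8}$$
The distributions $B$ and $\theta_\xi B$ are linearly independent. Otherwise $B$ would be a multiple of a power of $\xi$, and (8) would make $\xi^{2-\eta}$ constant. The right side of (8) does not depend on $\omega$. Therefore $\omega^{-\eta}g$ and $\omega^{-\eta}f$ are constants.

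Suppose that $a\ne-1$. Then $w$ is a linear combination of $1$ and $\omega^\eta$. The formula for $f$ makes $\omega^2$ a combination of $1,\omega^\eta,\omega^{2\eta}$, which is impossible since $\eta\le0$.

Hence $a=-1$, $\eta=0$ and $\mu=\beta-\alpha$, and $f$ is a constant $\tau$. On $(0,\infty)$ we have
$$(\theta_\omega^2+\mu\theta_\omega-\kappa\omega^2)A=\tau A,\qquad(\theta_\xi^2-\mu\theta_\xi-\kappa\xi^2)B=\tau B.\tag{9}$$
The function $U$ is real and even in $l$, so $AB$ is real. Thus $A$ is a complex multiple of a real function, and $\tau$ is real. By conjugation, $\hat P$ and $\hat Q$ satisfy (9) on both half-lines.

*Back to the sample space.* Rescale so that $\kappa=1$. The inverse Fourier transform sends $\xi\partial_\xi$ to $-(1+x\partial_x)$ and $\xi^2$ to $-\partial_x^2$. This gives
$$\begin{aligned}(1+x^2)P''+(2+2\alpha)xP'+(2\alpha-\tau)P&=0,\\(1+x^2)Q''+(2+2\beta)xQ'+(2\beta-\tau)Q&=0.\end{aligned}\tag{10}$$
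More precisely, (9) shows that the left sides are polynomials. By Hölder's inequality, their pairings with any dilated test function $\chi(x/R)$ are $o(R)$ as $R\to\infty$. So these polynomials vanish.

Consequently $P$ and $Q$ are analytic after a change on a null set. They are positive, since a zero of a nonnegative solution would be a double zero.

*The case $\alpha\ne\frac12$.* Put $\psi:=p'/p$. The first equation of (10) becomes
$$(1+x^2)(\psi'+\alpha\psi^2)+(2+2\alpha)x\psi+2-\tau/\alpha=0.$$
The second is the same with $\beta$ in place of $\alpha$. Subtracting and dividing by $\alpha-\beta$ yields
$$(1+x^2)\psi^2+2x\psi+\frac\tau{\alpha\beta}=0.$$
A positive integrable function on $\mathbb R$ is not monotone. So $\psi$ has a zero, and $\tau=0$. Since $\psi$ is analytic and not identically zero, $\psi=-2x/(1+x^2)$. Thus $p$ is the Cauchy density.

*The case $\alpha=\frac12$.* Put $x=\sinh y$ and $P=R(y)/\cosh y$. Equation (10) becomes $R''=\tau R$. Positivity forces $\tau=\nu^2$ with $\nu\ge0$.

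If $\nu=0$, then $R$ is constant and $p$ is the Cauchy density. Otherwise $R$ is a nonnegative combination of $e^{\nu y}$ and $e^{-\nu y}$. The integral $\int p=\int R^2/\cosh y\,\mathrm dy$ is finite exactly when $\nu<\frac12$. These are the densities (H). This completes the proof of Theorem 2. ∎

### 4.3 Consequences for the usual divergences

For $d=1$ the density (G$_2$) is the Cauchy density, and for $d\ge2$ the value $q=2$ is out of range. The list in Theorem 2 is also unchanged by $\alpha\mapsto1-\alpha$. We obtain:

**Corollary 1.** *Among admissible location-scale families on $\mathbb R^d$, and up to affine changes of the sample space:*

1. *the KL Voronoi diagrams are affine exactly for the normal family and the Cauchy family (C);*
2. *the chi square Voronoi diagrams are affine exactly for the Cauchy family (C);*
3. *in the range of Theorem 2, the primal $\alpha$-Voronoi diagrams are affine if and only if the dual ones are.*

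For example, no change of coordinates straightens the KL bisectors of the Laplace, logistic or Gumbel family. The same is true of the Student families on the line other than the Cauchy family, and of the usual multivariate Cauchy density $(1+\|x\|^2)^{-(d+1)/2}$ when $d\ge2$.

**Remark 1.** Flatness of the $\alpha$-connection does not decide the question. Let $\alpha_A=1-2\alpha$ be Amari's parameter. The Student manifold with $k>1$ degrees of freedom is dually flat for $\alpha_A=\pm\frac{k+5}{k-1}$ [11]. By Theorem 2 with $q=\frac{k+3}{k+1}$, its Voronoi diagrams are affine only for $\alpha_A=\pm\frac{k+5}{k+1}$.

## 5 Conclusion

Whenever the bisectors of a proper dissimilarity can be straightened, a Bregman divergence with the same Voronoi diagrams exists (Theorem 1). The existence of the flat divergence found in [12] on the Cauchy manifold is therefore forced by the shape of the bisectors. On location-scale manifolds, such a flattening of the $\alpha$-divergence exists only in the cases of Theorem 2, which Table 1 summarizes for the real line.

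| Divergence | Families with affine Voronoi diagrams |
|---|---|
| KL and reverse KL ($q=1$) | Cauchy, normal |
| chi square ($q=2$) | Cauchy |
| Hellinger ($q=\frac12$) | Cauchy, the families (H) |
| $1<q<3$ | Cauchy, Student with $\frac{3-q}{q-1}$ degrees of freedom |
| $\frac12<q<1$ or $q\ge3$ | Cauchy |

*Table 1: The admissible univariate location-scale families with affine $\alpha$-Voronoi diagrams, where $q=\max(\alpha,1-\alpha)$.*

We have not treated the orders $0<\alpha<1$ in dimension $d\ge2$. Proposition 3 still holds there, but the tensor product argument of §4.2 is one-dimensional.

## A The Hellinger divergence of the exceptional families

Let $p$ be one of the densities (H). Then $P=\sqrt p\in L^2(\mathbb R)$ satisfies
$$(1+x^2)P''+3xP'+(1-\nu^2)P=0.$$
Its Fourier transform therefore solves the modified Bessel equation
$$(\xi\partial_\xi)^2\hat P=(\xi^2+\nu^2)\hat P$$
on each half-line. Since $\hat P$ is square integrable and $P$ is real, there is $c\in\mathbb C\setminus\{0\}$ such that $\hat P(\xi)=cK_\nu(\xi)$ for $\xi>0$ and $\hat P(\xi)=\bar cK_\nu(-\xi)$ for $\xi<0$. By Plancherel's formula,
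$$C_{1/2}[p_{l,s}:p]=\frac{|c|^2\sqrt s}{2\pi}\int_{\mathbb R}K_\nu(s|\xi|)K_\nu(|\xi|)\,e^{il\xi}\,\mathrm d\xi.$$
Macdonald's product formula [15] states that, for $x,y>0$,
$$K_\nu(x)K_\nu(y)=\frac12\int_0^\infty\exp\Big(-\frac{xy}{2t}-t\,\frac{x^2+y^2}{2xy}\Big)K_\nu(t)\,\frac{\mathrm dt}t.$$
We substitute it and evaluate the Gaussian integral in $\xi$:
$$C_{1/2}[p_{l,s}:p]=\frac{|c|^2}{2\sqrt{2\pi}}\int_0^\infty e^{-t(1+\delta)}K_\nu(t)\,\frac{\mathrm dt}{\sqrt t},\qquad1+\delta=\frac{l^2+s^2+1}{2s}.$$
The integrals converge absolutely because $\nu<\frac12$. Since $K_\nu>0$, the result is strictly decreasing in $\delta$. The Hellinger Voronoi diagrams of the families (H), including the skewed ones, are thus hyperbolic Voronoi diagrams.
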